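\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defs}{Definition}

\title{A Short Proof of the Synchronization Threshold Theorem for Discrete
Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A codeword of length $N$ is sent over a discrete memoryless channel of positive
capacity. Its starting time is uniform among $e^{N\alpha}$ instants and is
hidden from the receiver. Tchamkerten, Chandar, and Wornell showed that the
supremum of the exponents $\alpha$ that permit reliable communication is the
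largest divergence between the output distribution of an input symbol and that
of the idle channel. They also showed that exponentially many messages can be
sent at every smaller exponent. We give a short, self-contained proof of both
statements.

The converse is one variance computation for a truncated likelihood ratio. It
treats all codebooks and decoders at once, with no constraint on the delay, and
shows that above the threshold decoding is asymptotically no better than
guessing. The direct part compares one statistic with one threshold, and needs
only Markov's inequality and the law of large numbers.
\end{abstract}

\begin{IEEEkeywords}
Asynchronous communication, likelihood ratio, random coding, second moment
method, sequential decoding, synchronization threshold
\end{IEEEkeywords}

\section{Introduction}
\label{intro}

A receiver that does not know when a transmission begins has to tell the
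codeword from a long stretch of noise. If the stretch is long enough, the noise
itself contains many convincing copies of each codeword, and the message is
lost. Tchamkerten, Chandar, and Wornell \cite[Theorem~1]{TCW} determined where
this happens for a discrete memoryless channel of positive capacity. The number
of possible starting times may grow exponentially with the codeword length, and
the critical exponent, called the synchronization threshold, has a closed form.

This paper proves that theorem in full by an elementary argument. The main
saving is in the converse. Instead of comparing two messages with each other,
we compare each message with pure noise. Above the threshold, every event has
nearly the same probability under a given message as under noise. Since the
decision regions are disjoint, their probabilities under noise add up to at
most one, and the converse follows. In the direct part we merge the usual
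detection test and decoding test, so that a single expectation controls all
false-alarms. The tools are classical; the contribution is their use to shorten
this proof.

Section~\ref{pform} recalls the model and reviews earlier proofs and the origin
of the techniques. Section~\ref{result} states the theorem and describes the
coding scheme, Section~\ref{analysis} contains the proof, and
Section~\ref{conclusion} closes with two remarks.

\section{Problem formulation and background}
\label{pform}

The model is that of \cite{TCW}. The channel $Q(y|x)$ has finite alphabets $\X$
and $\Y$, and an idle transmitter is represented by an input $\star\in\X$. As
in \cite{TCW}, each output can be produced by some input, and the capacity
$C(Q)$ is positive. The latter means that the distributions $Q_x=Q(\cdot|x)$
are not all equal. A distribution evaluated at a string stands for the
corresponding product, for instance $Q(y|c)=\prod_iQ(y_i|c_i)$ and
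$Q_\star(y)=\prod_iQ_\star(y_i)$.

A codebook has $M\geq2$ codewords $c(1),\ldots,c(M)\in\X^N$. The message and
the starting time $\nu$ are independent and uniform on $\{1,\ldots,M\}$ and
$\{1,\ldots,A\}$, where $A$ is the asynchronism level. Denote by
$$W_k=(Y_k,Y_{k+1},\ldots,Y_{k+N-1})$$
the window of $N$ outputs that begins at time $k$. Given message $m$ and
$\nu=l$, the outputs $Y_1,Y_2,\ldots$ are independent, $W_l$ has distribution
$Q(\cdot|c(m))$, and each output outside $W_l$ has distribution $Q_\star$. We
write $\pr_{m,l}$ for this law, and $\pr_\star$ for the law of pure noise, under
which all outputs are i.i.d.\ $Q_\star$.

The decoder knows $A$ but not $\nu$. It stops at a stopping time $\tau$ of the
output sequence and declares a message. If $B_m$ is the event that it declares
$m$, the error probability is
$$\pr(\E)=1-\frac1{MA}\sum_{m=1}^M\sum_{l=1}^A\pr_{m,l}(B_m)\;.$$
A coding strategy is a sequence of codebooks and decoders with $N\to\infty$;
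both $M$ and $A$ may depend on $N$.

\begin{defs}\label{threshold}
An exponent $\alpha$ is \emph{achievable} if, for every $\varepsilon>0$, there
are codes of arbitrarily large length $N$ with $\pr(\E)\leq\varepsilon$ at
asynchronism level $A=\lceil e^{(\alpha-\varepsilon)N}\rceil$. The
\emph{synchronization threshold} $\alpha(Q)$ is the supremum of the achievable
exponents.\footnote{This is \cite[Definitions~1 and~2]{TCW} at rate $R=0$. The
additional requirement there, that $\ln M/\ex(\tau-\nu)^+$ be at least
$R-\varepsilon$, then holds for every code.}
\end{defs}

Note that the decoder may wait as long as it likes and need not locate the
codeword. A converse must therefore also exclude decoders that pool weak
evidence from many windows. In \cite{TCW} this is done by restricting the
transmission to disjoint slots and writing the optimal rule for two messages as
the sign of a random walk. A lemma that compares the probabilities of
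neighboring type classes then shows that, with probability bounded away from
zero, the noise steps outweigh the step due to the codeword. The argument is
written out for codewords that repeat one symbol.

The later converses known to us concern the location of a known pattern
\cite{CTW} or decoding under a delay constraint \cite{CTT,Pol,LT}. A strong form
of the converse is stated in \cite[Theorem~1]{TCW2}, which refers to
\cite{TCW,CTW} for the proof. Our converse needs no slots, no types, and no
description of the optimal decoder. It uses the truncated second moment method,
which is standard in the detection of planted signals (see \cite{BI} and the
survey \cite{WX}) and in channel resolvability \cite{Hay,Cuff}. The idea that a
transmission at a random time can be indistinguishable from noise is familiar
from covert communication \cite{BGT,AB}.

The direct part in \cite{TCW} tests the empirical divergence and empirical
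mutual informations over all window lengths and all ways of splitting a window.
It was simplified in \cite{CTT} by means of a typicality decoder. The closest
earlier argument to ours, and the simplest we know, is the one of Polyanskiy
\cite{Pol} and of Li and Tchamkerten \cite[Section~IV-B]{LT}. It applies two
likelihood ratio tests to each window: a test against noise, and Shannon's
threshold test \cite{Sha} for the codeword. We use the same random codebooks,
and our decoder is a one-test variant of theirs.

\section{Results}
\label{result}

Let $D(\cdot\|\cdot)$ denote the Kullback--Leibler divergence in nats, and set
$$\Delta=\max_{x\in\X}D(Q_x\|Q_\star)\;.$$
This constant is infinite exactly when $Q_\star(y)=0$ for some $y\in\Y$.

\begin{thm}\label{main}
For a discrete memoryless channel $Q$ with $C(Q)>0$, we have
$\alpha(Q)=\Delta$. More precisely:
\begin{itemize}
\item[a.] If $\liminf\frac1N\ln A>\Delta$, then every coding strategy satisfies
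$\pr(\E)\geq1-1/M-o(1)$.
\item[b.] For each $0\leq\alpha<\Delta$ there is an $r>0$ such that, whenever
$\limsup\frac1N\ln A\leq\alpha$, some coding strategy with
$M=\lceil e^{rN}\rceil$ satisfies $\pr(\E)\to0$.
\end{itemize}
\end{thm}

\noindent Since $1-1/M\geq1/2$, claim $a$ gives $\alpha(Q)\leq\Delta$. Claim $b$
gives $\alpha(Q)\geq\Delta$ with $\lim\ln M/N=r>0$. Together they contain all of
\cite[Theorem~1]{TCW}, including the case $\Delta=\infty$. The term $1-1/M$ in
claim $a$ is best possible, being the error probability of a blind guess.

\subsection{Coding with a single test}
\label{scheme}

Fix an input distribution $P$ with $P(x)>0$ for all $x$. Its output
distribution $P_Y=\sum_xP(x)Q_x$ is then positive on $\Y$. Draw all symbols of
all codewords independently from $P$. The \emph{score} of a word $c\in\X^N$ on
a window $y\in\Y^N$ is
\begin{align}\label{score}
S(c,y)=\frac{Q(y|c)}{A\,Q_\star(y)+N\,P_Y(y)}\;.
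\end{align}
The decoder examines $W_1,W_2,\ldots,W_A$ in turn. It stops at the end of the
first window on which some codeword scores at least $NM$, and declares the
first such message. If there is no such window, it declares message $1$ at time
$A+N-1$.

The weights in \eqref{score} count the windows on which a wrong decision can
occur. Up to and including $W_\nu$, the decoder sees at most $A$ windows of pure
noise and at most $N$ windows that meet the transmission.

\section{Analysis}
\label{analysis}

We begin with claim $a$, which is void unless $\Delta<\infty$. In that case
$Q_\star$ is positive on $\Y$, and
$$V=\max_{x\in\X}\;\Var_{Y\sim Q_x}\left[\ln\frac{Q_x(Y)}{Q_\star(Y)}\right]$$
is finite.

\begin{prop}[Converse]\label{converse}
Suppose that $\Delta<\infty$. Let $\varepsilon>0$ and
$K=e^{N(\Delta+\varepsilon)}$. Every codebook and decoder satisfy
\begin{align}\label{conv}
1-\pr(\E)\leq\frac1M+\frac{V}{N\varepsilon^2}+\sqrt{\frac{2NK}{A}}\;.
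\end{align}
\end{prop}

\noindent Claim $a$ follows by fixing $\varepsilon>0$ with
$\Delta+\varepsilon<\liminf\frac1N\ln A$, since the last two terms then tend to
zero.

\begin{proof}
Fix a message $m$ and define
$$L_l=\frac{Q(W_l|c(m))}{Q_\star(W_l)}\;,\qquad
Z_l=L_l\,\one\{L_l\leq K\}\;,\qquad Z=\frac1A\sum_{l=1}^AZ_l\;.$$
Thus $L_l$ is the density of $\pr_{m,l}$ with respect to
$\pr_\star$.\footnote{This holds for the whole output sequence, since the two
laws differ only on $W_l$. It remains true if an independent random seed is
adjoined, so randomized decoders are covered.} Under $\pr_{m,l}$, the variable
$\ln L_l$ is a sum of $N$ independent terms, each of mean at most $\Delta$ and
variance at most $V$. Chebyshev's inequality gives
$\pr_{m,l}(L_l>K)\leq V/(N\varepsilon^2)$. Splitting $B_m$ according to whether
$L_l>K$, we get
\begin{align}\label{split}
\frac1A\sum_{l=1}^A\pr_{m,l}(B_m)\leq\frac{V}{N\varepsilon^2}
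+\ex_\star[Z\,\one_{B_m}]\;.
\end{align}

Under $\pr_\star$ we have $0\leq Z_l\leq K$ and
$\ex_\star Z_l\leq\ex_\star L_l=1$. If $|k-l|\geq N$, the windows $W_k$ and
$W_l$ are disjoint, so $Z_k$ and $Z_l$ are independent. There are fewer than
$2NA$ other pairs $(k,l)$, and each has
$\Cov_\star(Z_k,Z_l)\leq\ex_\star[Z_kZ_l]\leq K$. Hence
$\Var_\star Z\leq2NK/A$. Since $\ex_\star Z\leq1$, the Cauchy--Schwarz
inequality yields
\begin{align}\label{noise}
\ex_\star[Z\,\one_{B_m}]\leq\pr_\star(B_m)
+\ex_\star\big[(Z-\ex_\star Z)\one_{B_m}\big]
\leq\pr_\star(B_m)+\sqrt{\frac{2NK}{A}}\;.
\end{align}
Insert \eqref{noise} into \eqref{split} and average over $m$. The events $B_m$
are disjoint, so $\sum_m\pr_\star(B_m)\leq1$, and \eqref{conv} follows.
\end{proof}

We turn to claim $b$, where $\Delta$ may be infinite, and use the scheme of
Section~\ref{scheme}. In the rest of this section, $\pr_{m,l}$ and its
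expectation $\ex_{m,l}$ include the random choice of the codewords
$C(1),\ldots,C(M)$. Given message $m$ and starting time $l$, consider the events
\begin{align*}
\text{false-alarm:}\quad&S(C(m'),W_k)\geq NM
\ \text{ for some $m'\ne m$ and some $k\leq l$,}\\
\text{miss:}\quad&S(C(m),W_l)<NM\;.
\end{align*}
If neither occurs, the decoder stops by the end of $W_l$ and declares $m$.

\begin{lem}[false-alarm]\label{false-alarm}
For all $m$ and $l$, a false-alarm has probability at most $2/N$.
\end{lem}

\begin{proof}
For $m'\ne m$, the codeword $C(m')$ is independent of the outputs, and the mean
of $Q(y|C(m'))$ is $P_Y(y)$ for each $y\in\Y^N$. Therefore
$$\ex_{m,l}\,S(C(m'),W_k)=\sum_{y\in\Y^N}
\frac{\pr_{m,l}(W_k=y)\,P_Y(y)}{A\,Q_\star(y)+N\,P_Y(y)}\;.$$
This is at most $1/N$ whatever the distribution of $W_k$, which we use for
$l-N<k\leq l$. For $k\leq l-N$ it is at most $1/A$, because then
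$\pr_{m,l}(W_k=y)=Q_\star(y)$. Consequently
$$\ex_{m,l}\sum_{m'\ne m}\sum_{k=1}^lS(C(m'),W_k)
\leq M\Big(N\cdot\frac1N+A\cdot\frac1A\Big)=2M\;.$$
A false-alarm forces the double sum to be at least $NM$, so Markov's inequality
gives the bound.
\end{proof}

\noindent Define
$$\Delta_P=\sum_xP(x)D(Q_x\|Q_\star)\;,\qquad
I_P=\sum_xP(x)D(Q_x\|P_Y)\;.$$

\begin{lem}[miss]\label{miss}
Let $\limsup\frac1N\ln A\leq\alpha<\infty$ and $M=\lceil e^{rN}\rceil$, where
$0<r<\min\{\Delta_P-\alpha,\,I_P\}$. Then the probability of a miss, which does
not depend on $m$ or $l$, tends to zero as $N\to\infty$.
\end{lem}

\begin{proof}
Write $C=C(m)$ and $W=W_l$. A miss is the event
\begin{align}\label{two}
NMA\,\frac{Q_\star(W)}{Q(W|C)}+N^2M\,\frac{P_Y(W)}{Q(W|C)}>1\;.
\end{align}
The $N$ symbol pairs of $(C,W)$ are i.i.d.\ with distribution $P(x)Q(y|x)$. By
the law of large numbers,
$$\frac1N\ln\frac{Q(W|C)}{Q_\star(W)}\to\Delta_P
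\qquad\text{and}\qquad
\frac1N\ln\frac{Q(W|C)}{P_Y(W)}\to I_P$$
in probability. (If $\Delta_P=\infty$, some symbol $y$ has
$Q_\star(y)=0<P_Y(y)$, and the first limit holds because $Q_\star(W)=0$ with
probability tending to one.) As $r+\alpha<\Delta_P$ and $r<I_P$, both terms on
the left of \eqref{two} tend to zero in probability.
\end{proof}

\begin{prop}[Achievability]\label{direct}
Claim $b$ of Theorem~\ref{main} holds.
\end{prop}

\begin{proof}
Given $\alpha<\Delta$, choose a positive distribution $P$ that puts enough mass
on a maximizer of $D(Q_x\|Q_\star)$ to make $\Delta_P>\alpha$. We have $I_P>0$,
because the $Q_x$ are not all equal. So there is an $r$ as in Lemma~\ref{miss}.
By Lemmas~\ref{false-alarm} and~\ref{miss}, the error probability averaged over
codebooks tends to zero. For each $N$, select a codebook that does at least as
well as this average.
\end{proof}

\noindent This completes the proof of Theorem~\ref{main}.

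\section{Concluding remarks}
\label{conclusion}

The converse also limits the number of messages below a finite threshold. In
\eqref{noise}, the Cauchy--Schwarz inequality in fact gives the last term an
extra factor $\sqrt{\pr_\star(B_m)}$. By concavity, the average of this factor
over $m$ is at most $1/\sqrt M$. Hence \eqref{conv} remains true with $AM$ in
place of $A$, and vanishing error probability requires
$\limsup\frac1N\ln(AM)\leq\Delta$, whatever the delay. In particular, when
$\Delta<\infty$, the constant $r$ of claim $b$ cannot exceed $\Delta-\alpha$.

The second theorem of \cite{TCW}, on positive rates measured against the
expected delay $\ex(\tau-\nu)^+$, is a separate result and is not reproved here;
see \cite{TCW2} for later work on it. Also, the score \eqref{score} uses the
channel law, whereas the decision rule of \cite{TCW} uses only $Q_\star$. The
threshold theorem does not ask for that universality.

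\end{document}
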